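# The Price of Latching in Feasible Path Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner is given a library of $m$ paths over $n$ edges, each edge valid independently with a known probability. It must pay to test edges until it verifies a path or rules them all out. Many policies *latch*: they choose a path and stay on it until an edge fails. BiSECt with the MaxProbReg constraint, due to Choudhury, Javdani, Srinivasa and Scherer, is one example. We ask how far such policies can be improved when both the path and the order of its edges may be chosen adaptively, with unlimited computation.

For every fixed $\varepsilon>0$, we construct libraries of polynomial size, with all priors $1/2$ and two edge costs, on which every latching policy costs at least $n^{1/2-\varepsilon}$ times the optimum. With unit costs and two priors, we obtain a factor $n^{1/3-\varepsilon}$. Conversely, every instance has a latching policy, not necessarily efficiently computable, within a factor $O(\sqrt n\log n\log\log n+\log n\log m)$ of the optimum. For arbitrary costs and $m\le 2^{\sqrt n}$, the worst-case exponent is therefore exactly $1/2$.

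## 1 Introduction

When collision checks dominate the running time of a motion planner, the order of the checks matters. Choudhury et al. [4] formalize this as *feasible path identification* and propose a greedy policy, BiSECt. In their experiments, one modification helps nearly every policy they try. The modification, called MaxProbReg, allows tests only on the currently most probable path.

They offer a partial explanation: greedily latching onto paths is within a factor 4 of the best sequence of whole-path evaluations. Their appendix also shows that MaxProbReg can fail, by preferring a long path to a slightly less probable short one. That failure is repaired by latching onto the short path. One may therefore hope that a better rule for choosing the path would make latching nearly optimal among *all* policies. For edge-disjoint paths, latching is in fact optimal [3].

We show that no such rule exists in general. A good policy may need to survey many cheap edges to decide which costly edges deserve a test. A latching policy pays too much for this survey, because it cannot leave a path whose cheap edges are all valid without testing a costly one. We also show that no other mechanism gives a substantially larger loss, unless the library is exponentially large.

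Our results are as follows.

1. On some libraries of polynomial size, every latching policy loses a factor $n^{1/2-\varepsilon}$ with two edge costs, or $n^{1/3-\varepsilon}$ with unit costs (Theorem 1). All paths in these libraries have the same length, cost and prior. No complexity assumption is used.
2. For all costs and independent priors, some latching policy loses only $O(\sqrt n\log n\log\log n+\log n\log m)$ (Theorem 2). This is an existence result.

## 2 Problem Formulation

### 2.1 Feasible path identification

A graph has $n$ edges. Edge $e$ has cost $c_e>0$ and prior $\theta_e\in(0,1)$. In the random *world* $x$, each edge $e$ is valid independently with probability $\theta_e$. Testing $e$ costs $c_e$. The test *succeeds* if $e$ is valid and *fails* otherwise.

The library consists of $m\ge1$ start-to-goal paths, viewed as nonempty sets of edges. For an edge set $S$, write $c(S)=\sum_{e\in S}c_e$ and $\theta(S)=\prod_{e\in S}\theta_e$. A path is valid if all its edges are. A world is *feasible* if some library path is valid.

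A *state* $\psi$ records the outcomes seen so far. A path is *live* if none of its edges has failed, and *verified* if all have succeeded. A policy tests edges adaptively until some path is verified or none is live. Let $\mathrm{OPT}$ be the least expected cost of a policy. This is the Bern-DRD problem of [4].

### 2.2 Latching policies

An *attempt* chooses a live path and an order of its untested edges. It tests them in that order until one fails or none remains. A *latching policy* is a sequence of attempts, each chosen using the whole history and possibly at random. It stops as soon as the problem is solved, even during an attempt.

Let $\mathrm{LAT}$ be the least expected cost of a latching policy. The *price of latching* is $\mathrm{LAT}/\mathrm{OPT}$.

**Proposition 1.** *A policy that always tests an edge of a most probable path is latching, whatever its edge selector and tie-breaking rule.*

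*Proof.* See Appendix A.

Thus every MaxProbReg variant in [4] is latching. So is a policy that always tests an edge of the shortest live path, with ties broken in a fixed order, as in LazySP [5].

A large price requires either unequal costs or priors close to 1.

**Proposition 2.** *If all costs are 1 and all priors are at most $1-\rho$, then $\mathrm{LAT}\le\mathrm{OPT}/\rho$.*

*Proof.* See Appendix A.

## 3 Related Work

The factor 4 in [4] comes from a theorem of Dor [6]. Its benchmark is itself path-by-path, so it does not bound the price of latching. The closest earlier separation is due to Haghtalab et al. [9]. They give a graph on which LazySP is suboptimal for every edge selector, because cheap probes reveal which costly part of the graph to examine. We use cheap edges for the same purpose. Their gap is a constant, and their policy must work on the shortest live path. We allow the policy to choose any live path.

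Feasible path identification is also the problem of evaluating a monotone DNF formula on a random input. Boros and Ünlüyurt [3] show that term-by-term evaluation is optimal when the terms are disjoint. Allen et al. [1] use term-by-term subroutines for overlapping terms, with guarantees exponential in the term length or linear in $m$. Large gaps are known for two other restrictions: depth-first evaluation of and-or trees, which commits to a subformula [7], and testing in a fixed order [10]. We know of no earlier superconstant lower bound against all adaptive latching policies.

Our upper bound borrows several techniques. Alternating searches for the two kinds of certificate comes from Kaplan et al. [11] and from [1]. Running a decision tree on resampled outcomes is standard in the study of adaptivity gaps [8]. Offering a prize for success is in the spirit of Weber's treatment of the Gittins index [12]. Our refutation routine adapts the multiplicative updates of online set cover [2].

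## 4 A Library on Which Every Latching Policy Is Expensive

**Theorem 1.** *For every $\varepsilon>0$ there are a constant $C$ and two infinite families of instances on series-parallel graphs, with $m\le n^C$. In each instance, all library paths have the same number of edges, cost and prior, and the world is feasible with probability $1-o(1)$.*

*(a) In the first family, all priors are $1/2$, there are two edge costs, paths have $O(\log n)$ edges, and $\mathrm{LAT}\ge n^{1/2-\varepsilon}\,\mathrm{OPT}$.*

*(b) In the second family, all costs are 1, there are two priors, and $\mathrm{LAT}\ge n^{1/3-\varepsilon}\,\mathrm{OPT}$.*

*Proof.* See Appendix D, which uses the construction and lemmas below.

### 4.1 The construction

Assume $\varepsilon<1/3$. Fix the constants
$$\delta=\varepsilon/2,\qquad k=\lceil 6/\delta\rceil,\qquad d=2^b\ge k^k,\qquad t=\lceil(3d+3)/\delta\rceil,$$
where $b$ is an integer. Let the integer $w$ tend to infinity, and set
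$$N=d^w,\qquad \Gamma=bdwN^2.$$
Since $b\ge k$, we have $2^w\le N^{\delta/6}$. Take $D=1$ for family (a) and $D=\Gamma$ for family (b).

**The graph.** We use two kinds of *link*, each a chain of edges.

- A *cheap link* has $b$ edges, each of cost 1 and prior $1/2$.
- A *costly link* has $bD$ edges, each of cost $\Gamma/D$ and prior $2^{-1/D}$.

Every link is valid with probability $1/d$. A *layer* is a set of parallel links, divided into $d$ *bundles*. A cheap layer has $N^2$ cheap links per bundle, and a costly layer has $N$ costly links per bundle. The graph consists of $w$ cheap layers and $w$ costly layers in series. Testing all cheap edges costs exactly $\Gamma$.

**The library.** A *cluster* selects one link from every bundle of every layer. It contributes one path for each $z\in\{1,\dots,d\}^w$. In both the $i$th cheap layer and the $i$th costly layer, this path uses the cluster's link from bundle $z_i$.

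The library is the union of $N^{3d}$ clusters, with all selections independent and uniform. Thus $m\le N^{3d+1}$.

### 4.2 A survey finds a good cluster

Call a cluster *perfect* if all its cheap links are valid. A policy can find the perfect clusters by testing every cheap edge. A perfect cluster then offers $N$ paths, all of which can be checked by testing just $dw$ costly links. This gives part (i) of the next lemma. Part (ii) says that a small set of links is informative about few clusters.

**Lemma 1.** *With probability $1-o(1)$, the library has the following properties.*

*(i) $\mathrm{OPT}\le 4^w\Gamma$, and the world is feasible with probability at least $1-N^{-1/2}$.*

*(ii) If $S$ is a set of at most $N^{2-\delta}$ cheap links, or of at most $N^{1-\delta}$ costly links, then at most $|S|$ clusters have $t$ or more links in $S$.*

*Proof.* See Appendix B.

Fix such a library.

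### 4.3 The survey cannot be skipped

A cheap link is *opened* once one of its edges is tested. A costly link is *opened* once more than $D$ of its edges are tested.

**Lemma 2.** *For any policy, latching or not, the probability of verifying a path while opening at most $N^{2-\delta}$ cheap links and at most $N^{1-\delta}$ costly links is at most $2d^tN^{-\delta/3}$.*

*Proof.* See Appendix C.

A policy must therefore open nearly $N$ costly links or nearly $N^2$ cheap ones. For a latching policy, the second option takes nearly $N^2$ attempts. At least one attempt in $N$, in expectation, lands on a path with no invalid cheap edge. Both options then cost nearly $N\Gamma$.

## 5 A Latching Policy That Attains the Exponent

**Theorem 2.** *Every instance with $n\ge16$ edges and $m$ paths satisfies*
$$\mathrm{LAT}\le O\big(\sqrt n\,\log n\,\log\log n+\log n\,\log m\big)\cdot\mathrm{OPT}.$$

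*Proof.* See Appendix I, which uses the routines below.

### 5.1 Preliminaries: guesses and resampling

An attempt *wins* if it ends without a failure. This includes the empty attempt on a verified path. In this section we run every attempt to its end, and stop at a win or when no path is live. Stopping earlier can only save cost. A *procedure* is an adaptive sequence of attempts that may also quit between attempts.

The *rate* of an edge is $r_e=c_e/(1-\theta_e)$. For a live path $\xi$, let $A_\psi(\xi)$ be the least expected cost of an attempt on $\xi$ from state $\psi$.

Fix a budget $B>0$. A *guess* is a decision tree $\sigma$ that queries distinct edges of total cost at most $B$ on each branch. Each leaf is blank or names a library path of cost at most $B$. The guess is *right* if its output $\sigma(x)$ is a path valid in $x$. A guess need not latch, and need not verify its output.

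To *fix* an edge to a value, replace every node querying that edge by the corresponding subtree. The result is again a guess.

**Lemma 3.** *Let $F$ be a set of edges untested in $\psi$. Let $\sigma'$ be obtained from a guess $\sigma$ by fixing the edges of $F$ to fresh independent draws from their priors. Then*
$$\Pr[\sigma'\text{ right}\mid\psi]\ \ge\ \mathbb E\big[\theta(\sigma(x)\cap F)\,\mathbf 1\{\sigma\text{ right}\}\mid\psi\big].$$

*Proof.* See Appendix E.

### 5.2 Finding a valid path

Set $\Lambda=C_0B\sqrt n\ln n$, for a large absolute constant $C_0$, and $\kappa=\Lambda/n$. For an integer $k\ge0$, the *$k$-profit* of a procedure started at a given state is
$$k\Lambda\Pr[\text{win}]+\kappa\,\mathbb E[\text{number of tests}]-\mathbb E[\text{cost}].$$
A state is *$k$-stable* if no procedure started there has positive $k$-profit. To *$k$-stabilize* is to run a procedure of maximum $k$-profit. One exists, because there are finitely many deterministic procedures and randomization only averages their profits.

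We use three facts.

- **(S1)** Stabilization has nonnegative $k$-profit, since quitting at once is allowed. Its expected cost is therefore at most $k\Lambda+\kappa n=(k+1)\Lambda$.
- **(S2)** Unless it wins, it ends in a $k$-stable state. Otherwise it could be profitably extended.
- **(S3)** In a $k$-stable state $\psi$ with $k\ge1$, every live path has $A_\psi(\xi)\ge\kappa$. A cheaper attempt would test an edge or win for free, and so have positive profit.

By (S3), all attempts in a stable state are fairly expensive. We show that this leaves little room for a guess to be right. Define
$$M_k=\max\ \mathbb E\big[A_\psi(\sigma(x))\,\mathbf 1\{\sigma\text{ right}\}\mid\psi\big],$$
where the maximum is over $k$-stable states $\psi$ and guesses $\sigma$. Clearly $M_0\le B$.

The main step simulates a guess by a latching procedure. The simulation tests edges when the necessary attempts are affordable, and resamples them otherwise. The loss from resampling is controlled by $M_k$ itself.

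**Lemma 4.** *Suppose $M_k\le h^2B^2/\Lambda$ with $h\ge1$. Let $\psi$ be $(k+1)$-stable and let $0<s\le B$. If a guess $\sigma$ queries only edges of rate at least $s$, then*
$$\Pr[\sigma\text{ right}\mid\psi]\le\frac{13hB^2}{s\Lambda}.$$

*Proof.* See Appendix F.

The hypothesis contains $h^2$, while the conclusion contains only $h$. The bound therefore improves rapidly when iterated.

**Lemma 5.** *There is a procedure $\mathrm{Find}(B)$ whose expected cost from any state is $O(B\sqrt n\log n\log\log n)$. Unless it wins, it ends in a state where every guess of budget $B$ is right with probability at most $1/10$.*

*Proof.* See Appendix G.

### 5.3 Ruling out all paths

The routine Refute keeps two numbers for each edge across all its calls: a probability $p_e$, initially $1/n$, and a *debt*, initially $r_e$. One call makes one attempt on a live path $\xi$ of least total cost $c(\xi)$. It generates the order of tests by repeating the following step until the attempt ends.

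> Let $\Delta$ be the least debt among the untested edges of $\xi$. Subtract $\Delta$ from all their debts, and choose one of them, $e$, with debt zero. Toss a coin with heads probability $p_e$. On heads, test $e$. On tails, replace $p_e$ by $\min(1,2p_e)$ and reset the debt of $e$ to $r_e$.

Let $H=(\lceil\log_2n\rceil+1)(3+2\ln m)$.

**Lemma 6.** *Suppose calls to Refute are interleaved adaptively with other attempts. The total cost $Z$ of the calls satisfies $\mathbb E[Z\,\mathbf 1\{x\text{ infeasible}\}]\le H\cdot\mathrm{OPT}$.*

*Proof.* See Appendix H.

### 5.4 The combined policy

**Algorithm 1.** Run stages $j=0,1,2,\dots$ until an attempt wins or no path is live. Stage $j$ uses the budget $B_j=2^j\min_ec_e$.

1. Run $\mathrm{Find}(B_j)$.
2. While the total cost of all calls to Refute so far is below $HB_j$, call Refute.

## 6 Conclusion

No choice of path rule and edge selector makes latching nearly optimal on all libraries. With arbitrary costs and at most $2^{\sqrt n}$ paths, the worst-case price has exponent exactly $1/2$ in the number of edges.

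The lower bound is asymptotic, and its constant $C$ is very large. It does not conflict with the experiments of [4]. Two questions remain open. For unit costs, we have only placed the exponent between $1/3$ and $1/2$. We also have not determined the price as a function of $m$ alone.

## Appendix A: Proofs of Propositions 1 and 2

**Proposition 1.** Fix the policy's random choices. Consider the initial state or a state just after a failure, and let $p$ be the largest posterior probability of a path. Let $e_1,\dots,e_j$ be the tests the policy makes from here until it stops, if they all succeed.

After $i$ successes, every path has posterior at most $p/(\theta_{e_1}\cdots\theta_{e_i})$. Equality requires the path to contain $e_1,\dots,e_i$. By induction equality is attained, because $e_i$ lies on a path that was most probable after $i-1$ successes. Hence one live path contains $e_1,\dots,e_j$. Until the next failure, the policy acts as an attempt on that path. ∎

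**Proposition 2.** Simulate an optimal policy. When it requests an edge, do the following.

- If the edge has been tested, return the known outcome.
- If it is untested and lies on a live path, attempt that path starting with this edge. The expected cost is at most $1/\rho$.
- Otherwise, return a fresh draw from its prior.

The answers have the correct law, so the expected number of requests is at most $\mathrm{OPT}$. Invented answers concern only paths that contain a real failure, and the simulation never reports such a failure as a success. So the real problem is solved by the time the simulated policy stops. ∎

## Appendix B: Proof of Lemma 1

**(i)** Use the following policy. Test all cheap edges. Then go through the perfect clusters in index order, testing all costly links of each, until a path is verified. If this does not succeed, test everything. One cluster costs at most $bdw\Gamma$, and all costly links together cost $bdwN\Gamma$.

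Call a world *typical* if at least a $1/(2d)$ fraction of every bundle is valid. By a Chernoff bound, the world is atypical with probability at most $2dw\,e^{-N/(8d)}$, which is at most $1/N$ for large $w$.

Fix a typical world and draw the library. The clusters are independent, and each is perfect with probability at least $(2d)^{-dw}$. A perfect cluster has a valid path exactly when it has a valid link in every costly layer. This has conditional probability at least
$$\big(1-(1-\tfrac1{2d})^d\big)^w\ge(1-e^{-1/2})^w\ge3^{-w}.$$
So the policy examines at most $3^w$ perfect clusters in expectation. Since $(2d)^{-dw}3^{-w}\ge N^{-2d-1}$, the probability that no perfect cluster has a valid path is at most $\exp(-N^{d-1})\le1/N$.

Averaged over both the world and the library, the cost is at most $\Gamma+bdw\Gamma(3^w+2)=o(4^w\Gamma)$. The probability of infeasibility is at most $2/N$. Markov's inequality over the library gives (i).

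**(ii)** Fix such a set $S$ of size $s\ge1$. A cluster has $dw$ links of the relevant kind. They lie in $S$ independently, each with probability at most $N^{-\delta}$. So at least $t$ of them lie in $S$ with probability at most $(dw)^tN^{-3d-3}$.

There are at most $N^{3ds}$ choices of $s$ clusters, and at most $(dwN^2)^s$ choices of $S$ of each kind. Hence (ii) fails with probability at most
$$2\sum_{s\ge1}\big((dw)^{t+1}/N\big)^s=o(1).\qquad∎$$

## Appendix C: Proof of Lemma 2

All edges of a link have the same prior. We may therefore draw a sequence of outcomes for each link in advance, and answer the $i$th test inside that link with its $i$th outcome.

Call a cheap link *good* if all its outcomes are successes. Call a costly link *good* if all its outcomes after the first $D$ are successes. These events have probabilities $1/d$ and $2/d$. Given the history at any time, the unopened links are still good independently with these probabilities. Every link of a verified path is opened and good.

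Stop the policy just before it would exceed either budget. By Lemma 1(ii), at most $N^{2-\delta}$ clusters ever have $t$ opened cheap links, and at most $N^{1-\delta}$ ever have $t$ opened costly links. For $w\ge t$, a cluster containing a verified path belongs to both groups.

For a fixed cluster, let $X$ count its paths whose cheap links are all good. Then $X=Y_1\cdots Y_w$, where the $Y_i$ are independent $\mathrm{Bin}(d,1/d)$ variables. All factorial moments of $Y_i$ are at most 1. Thus $\mathbb EY_i^k$ is at most the number of partitions of a $k$-element set, which is at most $k^k\le d$. It follows that $\mathbb EX^k\le N$.

Call the cluster *rich* if $X>N^{\delta/2}$. Markov's inequality gives
$$\Pr[\text{rich}]\le N^{1-k\delta/2}\le N^{-2}.$$

**Rich clusters.** Condition on the history when a cluster's $t$th cheap link is opened. Declaring these $t$ links good can only increase $X$, and its other cheap links keep their original law. A fixed set of $t$ cheap links is all good with probability $d^{-t}$. So the conditional probability of being rich is at most $d^tN^{-2}$.

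Summing over clusters, the probability that any rich cluster gets $t$ opened cheap links is at most $N^{2-\delta}d^tN^{-2}=d^tN^{-\delta}$.

**Other clusters.** Condition on all cheap outcomes, and on the history when the $t$th costly link of a non-rich cluster is opened. At most $N^{\delta/2}$ of its paths can be verified, and each has at least $w-t$ unopened costly links. The probability that one is ever verified is at most
$$N^{\delta/2}(2/d)^{w-t}\le d^t2^wN^{\delta/2-1}.$$
Summing over clusters gives at most $d^t2^wN^{-\delta/2}\le d^tN^{-\delta/3}$. Adding the two cases proves the lemma. ∎

## Appendix D: Proof of Theorem 1

Put $U=N^{1-2\delta}$, and suppose a latching policy has expected cost at most $\Gamma U$.

It tests at most $DU$ costly edges in expectation, so it opens at most $U$ costly links in expectation. Each costly test fails with probability $1-2^{-1/D}\le1/D$. The expected number of costly failures is therefore also at most $U$.

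When an attempt begins, all untested cheap edges of its path are valid with conditional probability at least $2^{-bw}=1/N$. In that event, the attempt ends with a costly failure or is the last attempt. Hence
$$\mathbb E[\text{number of attempts}]\le N(U+1).$$
Each attempt opens at most $w$ cheap links. By Markov's inequality, the policy exceeds one of the budgets of Lemma 2 with probability at most $(2w+1)N^{-\delta}=o(1)$.

By Lemma 2, it verifies a path with probability $o(1)$. But it must verify a path in every feasible world, contradicting Lemma 1(i). For large $w$ we conclude that
$$\frac{\mathrm{LAT}}{\mathrm{OPT}}\ge\frac{N^{1-2\delta}}{4^w}\ge N^{1-3\delta}.$$

The graph has $n=\Gamma+bdwND$ edges. For large $w$, this is at most $N^{2+\delta}$ in family (a) and at most $N^{3+\delta}$ in family (b). The stated ratios follow from $\varepsilon=2\delta$ and
$$(2+\delta)(\tfrac12-2\delta)\le1-3\delta,\qquad(3+\delta)(\tfrac13-2\delta)\le1-3\delta.$$

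Since $n\ge N^2$, we have $m\le n^{2d}$. Every path has $w$ links of each kind, so all paths have the same length, cost and prior. In family (a), that length is $2bw=2\log_2N$. ∎

## Appendix E: Proof of Lemma 3

Let $x'$ be $x$ with its values on $F$ replaced by the fresh draws. Given $\psi$, the world $x'$ has the law of $x$ and is independent of the values of $x$ on $F$. Also $\sigma'(x)=\sigma(x')$.

Condition on $x'$, and suppose $\sigma(x')$ is valid in $x'$. This path is then valid in $x$ with probability $\theta(\sigma(x')\cap F)$. Averaging over $x'$ proves the lemma. ∎

## Appendix F: Proof of Lemma 4

We may assume that the outcomes in $\psi$ are already fixed in $\sigma$. Write $\mu(S)=\sum_{e\in S}(1-\theta_e)$. Since $1-\theta_e=c_e/r_e$, every branch of $\sigma$ has $\mu\le B/s$.

**The simulation.** We define a procedure started at $\psi$. It maintains a guess $\tau$, initially $\sigma$. An edge receives a value when it is tested or resampled. The *first* value it receives is immediately fixed in $\tau$. Resampling does not change the real state.

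While $\tau$ is not a leaf, perform the following round. Stop at any win.

1. Let $L$ be the shortest initial segment of the all-success branch of $\tau$ with $\mu(L)\ge1$. If there is none, let $L$ be that whole branch. In either case, $\mu(L)<2$ and $c(L)\le B$.
2. Run a $k$-stabilization. Let $\varphi$ be the resulting state, and $F$ the set of untested edges of $L$. Look for a live path $\xi$ that meets $F$ and satisfies
$$A_\varphi(\xi)\le hB\,\big(1-\theta(\xi\cap F)\big).\tag{1}$$
If there is one, take an order attaining $A_\varphi(\xi)$ and move $\xi\cap F$ to its front. Make this attempt, and repeat step 2.
3. When there is no such path, resample the edges of $F$ from their priors.

Each attempt selected by (1) tests an edge of $F$, so step 2 terminates. When $\tau$ is a leaf, make a final attempt on its path, provided it names a live one.

**Number of rounds.** Let $z$ assign each edge its first value. Complete $z$ using $\psi$ and, for edges that never receive a value, independent draws. Each first value is a fresh draw from the edge's prior, given the past. So $z$ has the law of $x$ given $\psi$.

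Consider the branch of $\sigma$ followed by $z$. It has $\mu\le B/s$. Its expected number of failures equals the expectation of its $\mu$, and so is also at most $B/s$.

In each round except the last, one of two things happens. Either $z$ has a failure in $L$, and the first such failure lies on this branch. Or all of $L$ lies on this branch and $\mu(L)\ge1$. The sets $L$ of different rounds are disjoint. Hence
$$\mathbb E[\text{number of rounds}]\le 2B/s+1\le3B/s.\tag{2}$$

**Cost outside stabilizations.** In one round, tests of edges in $L$ cost at most $B$ in total.

Consider an attempt selected by (1). Moving $\xi\cap F$ to the front cannot increase the probability of reaching any other edge. So its tests outside $L$ have expected cost at most $A_\varphi(\xi)$. By (1), this is at most $hB$ times the probability that the attempt fails inside $L$.

Each edge of $L$ ends at most one attempt. Given the history at the start of the round, the expected number of invalid edges in $L$ is $\mu(L)<2$. Outside stabilizations, a round therefore costs at most $B+2hB\le3hB$ in expectation. The final attempt costs at most $B\le hB^2/s$. By (2),
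$$\mathbb E[\text{cost outside stabilizations}]\le10hB^2/s.\tag{3}$$

**Upper bound on the probability of winning.** Each stabilization has nonnegative $k$-profit, given the history at its start. By (3), the whole simulation has $k$-profit at least $-10hB^2/s$. Its $(k+1)$-profit is larger by $\Lambda\Pr[\text{win}]$, and is at most zero because $\psi$ is $(k+1)$-stable. Thus
$$\Pr[\text{win}]\le\frac{10hB^2}{s\Lambda}.\tag{4}$$

**Lower bound on the probability of winning.** Let $\Phi$ equal 1 after a win, and $\Pr[\tau\text{ right}\mid\text{history}]$ before one. Fixing a real outcome does not change $\tau(x)$, so real tests do not decrease $\mathbb E\Phi$.

At step 3 the state $\varphi$ is $k$-stable, by (S2). Every live path satisfies
$$1-\theta(\xi\cap F)\le A_\varphi(\xi)/(hB),$$
because either it misses $F$ or it violates (1). By Lemma 3, resampling decreases $\Phi$ in conditional expectation by at most
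$$\frac{\mathbb E\big[A_\varphi(\tau(x))\,\mathbf 1\{\tau\text{ right}\}\mid\varphi\big]}{hB}\le\frac{M_k}{hB}\le\frac{hB}{\Lambda}.$$
Once $\tau$ is a leaf, the conditional probability of winning is exactly $\Phi$. With (2), this gives
$$\Pr[\text{win}]\ge\Pr[\sigma\text{ right}\mid\psi]-\frac{3hB^2}{s\Lambda}.$$
Combining this with (4) proves the lemma. ∎

## Appendix G: Proof of Lemma 5

**Attempt costs as integrals.** Fix a state $\psi$, and let $F_s$ be the set of untested edges of rate less than $s$. We claim that every live path with $c(\xi)\le B$ satisfies
$$A_\psi(\xi)\le2\int_0^B\theta(\xi\cap F_s)\,ds.\tag{5}$$

Number its untested edges by nondecreasing rate, and let $Q_i=\theta_1\cdots\theta_i$, with $Q_0=1$. This order has expected cost $\sum_ic_iQ_{i-1}$. If $r_i\le B$, then
$$c_iQ_{i-1}=r_i(Q_{i-1}-Q_i)=\int_0^B\mathbf 1\{s\le r_i\}\,(Q_{i-1}-Q_i)\,ds.$$
For each $s$, these integrands telescope to at most $\theta(\xi\cap F_s)$. The terms with $r_i>B$ sum to at most $B\,\theta(\xi\cap F_B)$, which is at most $\int_0^B\theta(\xi\cap F_s)\,ds$. This proves (5).

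**The recursion.** Suppose $M_k\le y_kB^2/\Lambda$ with $y_k\ge1$. Let $\psi$ be $(k+1)$-stable, and let $\sigma$ be any guess. Fixing the outcomes in $\psi$ and resampling $F_s$ leaves a guess that queries only edges of rate at least $s$. By (5) and Lemmas 3 and 4,
$$\mathbb E\big[A_\psi(\sigma(x))\,\mathbf 1\{\sigma\text{ right}\}\mid\psi\big]\le2\int_0^B\min\Big(1,\frac{13\sqrt{y_k}\,B^2}{s\Lambda}\Big)\,ds.$$
Splitting the integral at $s=B^2/\Lambda$ gives
$$M_{k+1}\le a\sqrt{y_k}\,B^2/\Lambda,\qquad\text{where }a=26\big(1+\ln(\Lambda/B)\big).$$

We may thus take $y_0=\Lambda/B$ and $y_{k+1}=a\sqrt{y_k}$. By induction, $y_k\le a^2y_0^{2^{-k}}$. For $k^*=\lceil\log_2\log_2y_0\rceil\ge1$, we obtain $M_{k^*}\le2a^2B^2/\Lambda$.

**The procedure.** Let $\mathrm{Find}(B)$ be a $k^*$-stabilization. By (S1), its expected cost is at most $(k^*+1)\Lambda=O(B\sqrt n\log n\log\log n)$. If it ends at $\psi$ without winning, then (S2) and (S3) give, for every guess,
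$$\Pr[\sigma\text{ right}\mid\psi]\le\frac{M_{k^*}}{\kappa}\le\frac{2a^2}{C_0^2\ln^2n}.$$
Since $a=O(\ln C_0+\ln n)$, this is at most $1/10$ for a large enough absolute constant $C_0$. ∎

## Appendix H: Proof of Lemma 6

Let $Z'$ be the sum of the rates of the edges that fail during calls to Refute. We first bound $Z'$, and then compare it with $Z$.

Fix a deterministic optimal policy. Let $K(x)$ be the set of edges that it tests and finds invalid, and put $r(K)=\sum_{e\in K}r_e$. The decision to test $e$ is independent of $x_e$, and $(1-\theta_e)r_e=c_e$. Hence $\mathbb E\,r(K(x))=\mathrm{OPT}$.

Now fix an infeasible world, so that $K=K(x)$ meets every path.

**Total debt reduction.** Each edge receives at most $\ell=\lceil\log_2n\rceil+1$ tosses, so its debt is reduced by at most $\ell r_e$ in total. Every step of Refute works on a live path, which contains an untested edge of $K$. Therefore
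$$\sum_{\text{steps}}\Delta\le\ell\,r(K).\tag{6}$$

**Loads.** The *load* of a step is the sum of $p_e$ over the invalid edges of the current path, at the start of the step. Before each toss for $e$, its debt has been reduced by $r_e$ while $p_e$ stayed unchanged. Thus
$$\mathbb E[Z'\mid x]=\mathbb E\Big[\sum_{\text{tosses for invalid }e}r_ep_e\ \Big|\ x\Big]\le\mathbb E\Big[\sum_{\text{steps}}\Delta\cdot\text{load}\ \Big|\ x\Big].\tag{7}$$

For a path $\xi$, consider all tosses for its invalid edges, in any call. Let $Y_\xi$ be the sum of the heads probabilities of those that precede the first heads among them, or of all of them if there is no heads.

While $\xi$ is live, all these tosses have been tails. Each $p_e$ is either $1/n$ or at most twice the heads probability of the previous toss for $e$. So a step on $\xi$ has load at most $1+2Y_\xi$.

Since $(1-p)e^p\le1$, the quantity
$$\mathbf 1\{\text{no heads so far}\}\cdot\exp(\text{sum of heads probabilities so far})$$
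is a supermartingale along these tosses. Hence $\Pr[Y_\xi>u\mid x]\le e^{-u}$. A union bound and integration give $\mathbb E[\max_\xi Y_\xi\mid x]\le1+\ln m$. Together with (6) and (7), this yields $\mathbb E[Z'\mid x]\le H\,r(K(x))$. Averaging over infeasible worlds,
$$\mathbb E[Z'\,\mathbf 1\{x\text{ infeasible}\}]\le H\cdot\mathrm{OPT}.$$

**From rates to costs.** Let $T_e$ be the event that Refute tests $e$. It is determined by the coins and the values of the other edges. Making $e$ invalid preserves infeasibility, so
$$\Pr[T_e,\ e\text{ invalid},\ x\text{ infeasible}]\ge(1-\theta_e)\Pr[T_e,\ x\text{ infeasible}].$$
Multiplying by $r_e$ and summing over $e$ gives $\mathbb E[Z'\,\mathbf 1\{x\text{ infeasible}\}]\ge\mathbb E[Z\,\mathbf 1\{x\text{ infeasible}\}]$. ∎

## Appendix I: Proof of Theorem 2

Algorithm 1 is latching. It has finitely many stages, since step 2 runs to termination once $HB_j$ exceeds the total cost of all edges.

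Let $V(x)$ be the cost of a deterministic optimal policy in world $x$. Let $Z$ be the total cost of Refute, and $q_j$ the probability that stage $j$ begins. If stage $j+1$ begins, at least one of the following holds.

- The world is infeasible and $Z\ge HB_j$.
- $V>B_j$.
- $\mathrm{Find}(B_j)$ did not win, although the optimal policy verifies a path at cost at most $B_j$.

In the third case, the optimal policy truncated at budget $B_j$ is a guess that is right. By Lemma 5,
$$q_{j+1}\le\Pr[x\text{ infeasible},\ Z\ge HB_j]+\Pr[V>B_j]+q_j/10.$$

Put $S=\sum_jq_jB_j$. Every nonnegative random variable $X$ satisfies $\sum_jB_j\Pr[X\ge B_j]\le2\,\mathbb EX$. Multiply the last display by $B_{j+1}=2B_j$ and sum over $j$. Using Lemma 6 and $B_0\le\mathrm{OPT}$, we get
$$S\le\mathrm{OPT}+4\,\mathrm{OPT}+4\,\mathrm{OPT}+S/5.$$
Hence $S\le12\,\mathrm{OPT}$.

The expected cost of Algorithm 1 has three parts.

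1. The calls to Find cost $O(S\sqrt n\log n\log\log n)$, by Lemma 5.
2. Refute contributes at most $H\cdot\mathrm{OPT}$ in infeasible worlds, by Lemma 6.
3. In a feasible world, the path verified by the optimal policy is always live. Refute chooses a live path of least cost, so each call costs at most $V(x)$. Its last call starts with accumulated cost below $HB_j$, for some stage $j$ that began. It therefore contributes at most $HS+\mathrm{OPT}$.

Adding these bounds, with $H=O(\log n\,(1+\log m))$, proves the theorem. ∎
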